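# Exact Decomposition of Minimal Reachable Tubes over Connected Families of Targets Without Forced Return

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal backward reachable tube (BRT) of an obstacle is the set of states from which a collision is unavoidable. Chen, Herbert, Vashishtha, Bansal and Tomlin decomposed its fixed-time analogue over an intersection of subsystem targets, and proposed to recover the tube as a union over time. We show that this union can omit unsafe states even under their hypothesis, and we prove a decomposition theorem for the tube itself.

The theorem applies to disturbance-free nonlinear systems on a finite horizon, with arbitrary sharing of states and controls. Suppose that the obstacle is an intersection of targets, that the targets missing any given state form a connected set, and that a system receding from a target is never forced back into it. Then the BRT of the intersection equals the intersection of the BRTs. Without the last assumption we obtain two-sided bounds.

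Every bounded workspace has such a connected family, given by its maximal free balls. For a vehicle that can coast and turn with radius $\rho$, one map-independent value function therefore gives the exact BRT wherever these balls have radius above $2\rho$. For convex obstacles, we characterize the vehicles whose BRT is determined by half-spaces, under a mild non-recurrence assumption. For the 10D Near-Hover Quadrotor without wind, we prove exactness at level attitude and on collision courses with a velocity margin. Under general disturbances the outer bound persists, but exactness can fail.

## I. Introduction

A safety filter needs to know the states from which every control leads to a collision. Hamilton-Jacobi (HJ) methods compute this set, the minimal BRT, for general nonlinear dynamics [2]. Their cost grows exponentially with the state dimension, and the computation must be repeated whenever the obstacle changes.

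Chen et al. [1], building on [3], reduce the dimension by using self-contained subsystems, which may share states and controls. If the obstacle is an intersection of subsystem targets, the minimal backward reachable set (BRS) at a fixed time is exactly the intersection of the subsystem BRSs. The same statement for tubes is false. Their alternative, [1, Theorem 3], asserts that the BRT is the union of the BRSs over time whenever all of those sets are nonempty. Mitchell [4] had shown that the union can be too small in general. We show that nonemptiness does not repair it. Thus [1] leaves open the exact decomposition of the set that safety analysis needs.

Other approaches cover neighboring questions. Coupling between subsystems is treated in [5], [6], and composite tasks are decomposed into simpler tasks in [7]. Hafner and Del Vecchio [8] obtain exact capture sets for order-preserving systems. Safe sets can always be built as unions of simpler safe sets, for instance from backup controllers [9] or free balls [10], but such a union need not be maximal.

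The closest work is by Trende and Ögren. They optimize a barrier function over the supporting hyperplanes of an obstacle, and show that one hyperplane suffices for a stopping trajectory whose convex hull misses that of the obstacle [11]. They also find the exact safe set of a Dubins vehicle for a single half-plane [12]. Our question is when a union of simple safe sets contains *every* safe state.

In this paper, we answer it with a topological condition. The two targets used in [1] are replaced by a *connected* family with the same intersection. For a disturbance-free system, tubes then commute with the intersection, provided that no member has a *forced return*. This proviso is checked separately on each subsystem. No linearity or monotonicity is required. The paper is organized as follows:

- Sections II and III give the setting and definitions.
- Section IV gives a counterexample to reconstruction from BRSs.
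- Section V proves the general decomposition theorem.
- Section VI applies it to arbitrary bounded workspaces, with exactness away from narrow places.
- Section VII treats convex obstacles and shows that the forced-return condition is essentially necessary there.
- Section VIII identifies states of higher-order systems at which the decomposition remains exact.
- Section IX discusses disturbances.

## II. Background

### A. System Dynamics

We use forward time and a fixed finite horizon $T>0$. The state obeys

$$\dot z=f(z,u),\qquad u\in\mathcal U, \tag{1}$$

on $\mathbb R^n$ or an invariant subset of it. The set $\mathcal U$ is compact and controls are measurable. The function $f$ is continuous, and locally Lipschitz in $z$ uniformly in $u$. We assume that the trajectories $\zeta(s;z,u(\cdot))$ from each state exist for all $s\ge0$ and are uniformly bounded on bounded intervals.

We call (1) a *vehicle* if it has a $C^1$ position map $p(z)\in\mathbb R^m$, $m\ge2$, whose time derivative $v(z)$ does not depend on $u$. Along a trajectory we write $p(s)$ and $v(s)$.

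### B. Backward Reachable Sets and Tubes

The minimal BRS and minimal BRT of a closed target $\mathcal T$ are

$$\mathcal A(s)=\{z:\forall u(\cdot),\ \zeta(s;z,u(\cdot))\in\mathcal T\},$$

$$\bar{\mathcal A}=\{z:\forall u(\cdot),\ \exists s\in[0,T],\ \zeta(s;z,u(\cdot))\in\mathcal T\}.$$

States outside $\bar{\mathcal A}$ are called *safe*.

## III. Problem Formulation

### A. Definitions

Let $\Lambda$ be a topological space. Let $l_\lambda(z)$ be jointly continuous in $(\lambda,z)$ and $C^1$ in $z$. Put

$$\mathcal T_\lambda=\{z:l_\lambda(z)\le0\},\qquad \mathcal T=\bigcap_{\lambda\in\Lambda}\mathcal T_\lambda,\qquad \Lambda(z)=\{\lambda:l_\lambda(z)>0\}.$$

We write $\bar{\mathcal A}_\lambda$ for the minimal BRT of $\mathcal T_\lambda$.

**Definition 1 (Connected family).** The family is *connected* if $\Lambda(z)$ is connected for every $z\notin\mathcal T$.

**Definition 2 (Forced return).** A state $z$ is *receding* from $\mathcal T_\lambda$ if $l_\lambda(z)>0$ and $\nabla l_\lambda(z)\cdot f(z,u)>0$ for some $u\in\mathcal U$. The member $\mathcal T_\lambda$ has *no forced return* if no such state belongs to $\bar{\mathcal A}_\lambda$.

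**Definition 3 (First-approach tube).** The set $\mathcal B_\lambda$ consists of the states from which every trajectory enters $\mathcal T_\lambda$ by time $T$ without first visiting a state receding from $\mathcal T_\lambda$.

Clearly $\mathcal T_\lambda\subseteq\mathcal B_\lambda\subseteq\bar{\mathcal A}_\lambda$. Finding $\mathcal B_\lambda$ is a reach-avoid problem [13].

Suppose that $l_\lambda$ depends only on a self-contained subsystem, that is, on variables whose evolution is determined by themselves and $u$. Then $\bar{\mathcal A}_\lambda$ and $\mathcal B_\lambda$ are back-projections of sets computed in that subsystem. Different members may use different subsystems, all driven by the same control.

### B. Goals of This Paper

We seek conditions under which

$$\bar{\mathcal A}=\bigcap_{\lambda\in\Lambda}\bar{\mathcal A}_\lambda. \tag{2}$$

We say that the decomposition is *exact at $z$* if $z$ belongs to both sides of (2) or to neither. Table I summarizes the results.

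**Table I. Results without disturbances**

| Obstacle | Family | Exactness | Location |
|---|---|---|---|
| Intersection of targets | Any connected family | All states, if there is no forced return | Theorem 1 |
| Complement of a bounded open set | Maximal free balls | Vehicles with turning radius $\rho$, where the balls have radius $>2\rho$ | Theorem 2 |
| Compact convex set | Supporting half-spaces | All states, if there is no forced return (essentially necessary) | Theorem 3 |
| Compact convex set | Supporting half-spaces | Specified states of higher-order vehicles | Theorem 4 |

## IV. BRTs From Unions of BRSs: A Counterexample

The example uses the Dubins Car and the square target of [1]. The error is in the unsafe direction.

**Proposition 1.** Let $\dot p=(\cos\theta,\sin\theta)$ and $|\dot\theta|\le\bar\omega=1.3\times10^{-4}$. Let $T=100$ and $\mathcal T=\{|p_x|,|p_y|\le1/2\}$. Then $\mathcal A(s)\ne\emptyset$ for all $s\in[0,T]$, but

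$$\bigcup_{s\in[0,T]}\mathcal A(s)\subsetneq\bar{\mathcal A}.$$

*Proof.* By time $s\le T$ the heading has changed by at most $\bar\omega s$. The lateral displacement is therefore at most $\bar\omega s^2/2\le0.65$. The forward displacement lies in $[s-\bar\omega^2s^3/6,\,s]\subseteq[s-0.003,\,s]$.

The positions reachable at time $s$ thus lie in a $0.003\times1.3$ rectangle. For an initial heading of $45^\circ$, a translate of this rectangle fits in the unit square, because $1.303<\sqrt2$. Hence $\mathcal A(s)\neq\emptyset$.

Now put $a=(2,1)/\sqrt5$ and $b=(-1,2)/\sqrt5$, and use coordinates $x=a\cdot p$, $y=b\cdot p$. Let $z$ have position $-99a$ and heading $a$. One diagonal of the square is

$$\{x+y/3=0,\ |y|\le3/(2\sqrt5)\},\qquad 3/(2\sqrt5)>0.67.$$

Along every trajectory from $z$, the quantity $x+y/3$ goes from $-99$ to a positive value while $|y|\le0.65$. Every trajectory meets the diagonal, so $z\in\bar{\mathcal A}$.

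Suppose $z\in\mathcal A(s)$. The straight trajectory shows that $s\ge98$. At time $s$, the positions on the two saturated turns differ by $\mu b$, where

$$\mu=2(1-\cos\bar\omega s)/\bar\omega>1.24.$$

Their $p_y$ coordinates differ by $2\mu/\sqrt5>1$, so they cannot both lie in the square. This is a contradiction. ∎

The proof of [1, Theorem 3] fails where it infers membership in a minimal BRS from a single trajectory reaching the target.

## V. Decomposition over Connected Families

**Remark 1.** A safe trajectory may pass through every member of the family at different times. The next theorem says that, in a connected family, it must first begin to recede from some member that it has not yet entered. If that member has no forced return, the system can go on avoiding it.

**Theorem 1.** For every system (1) and every connected family,

$$\bigcap_{\lambda\in\Lambda}\mathcal B_\lambda\ \subseteq\ \bar{\mathcal A}\ \subseteq\ \bigcap_{\lambda\in\Lambda}\bar{\mathcal A}_\lambda. \tag{3}$$

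Moreover:

1. If $\mathcal T_\lambda$ has no forced return, then $\mathcal B_\lambda=\bar{\mathcal A}_\lambda$. If this is so for every member, then (2) holds.
2. The decomposition is exact at $z$ whenever $z\notin\bar{\mathcal A}_\lambda\setminus\mathcal B_\lambda$ for every $\lambda\in\Lambda(z)$.

The proof rests on the following lemma. Its use of connectedness is in the spirit of topological minimax theorems such as [14].

**Lemma 1.** Let $\varphi:\Lambda\times[0,T]\to\mathbb R$ be continuous. Suppose that $P(s)=\{\lambda:\varphi(\lambda,s)>0\}$ is nonempty and connected for every $s$. Then there are $\lambda$ and $\tau$ such that $\varphi(\lambda,\cdot)>0$ on $[0,\tau]$, and either $\tau=T$ or $\varphi(\lambda,\cdot)$ fails to be nonincreasing on $[0,\tau]$.

*Proof of Lemma 1.* Define

$$G(s)=\{\lambda:\varphi(\lambda,\cdot)>0\text{ on }[0,s]\},$$

$$N(s)=\{\lambda:\varphi(\lambda,\cdot)\text{ is nonincreasing on }[0,s]\}.$$

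The set $G(s)$ is open because $[0,s]$ is compact, and $N(s)$ is closed. If $G(s)\not\subseteq N(s)$ for some $s$, we are done. Otherwise

$$G(s)=P(s)\cap N(s)\qquad\text{for every }s,$$

since a nonincreasing function that is positive at $s$ is positive before $s$. Thus $G(s)$ is both open and closed in $P(s)$. By connectedness,

$$G(s)\ne\emptyset\ \Longrightarrow\ G(s)=P(s). \tag{4}$$

Let $I=\{s:G(s)\neq\emptyset\}$, which contains $0$, and let $\sigma=\sup I$. Choose $\lambda\in P(\sigma)$. There is an interval $J\ni\sigma$, relatively open in $[0,T]$, on which $\varphi(\lambda,\cdot)>0$.

The interval $J$ contains some $s\in I$. By (4), $\lambda\in P(s)=G(s)$. Hence $\varphi(\lambda,\cdot)>0$ on $[0,s]\cup J$, and so $J\subseteq I$. This forces $\sigma=T$ and $T\in I$. ∎

### A. Proof of Theorem 1

The right inclusion in (3) follows from $\mathcal T\subseteq\mathcal T_\lambda$.

For the left inclusion, let $z\notin\bar{\mathcal A}$ and choose a trajectory $\zeta$ from $z$ that avoids $\mathcal T$ on $[0,T]$. Apply Lemma 1 to $\varphi(\lambda,s)=l_\lambda(\zeta(s))$.

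If $\tau=T$, then $z\notin\bar{\mathcal A}_\lambda$, and hence $z\notin\mathcal B_\lambda$. Otherwise the absolutely continuous function $l_\lambda(\zeta(\cdot))$ has positive derivative on a subset of $[0,\tau]$ of positive measure. The trajectory then visits a receding state before entering $\mathcal T_\lambda$, and again $z\notin\mathcal B_\lambda$. This proves (3).

For statement 1, let $z\notin\mathcal B_\lambda$. Some trajectory either avoids $\mathcal T_\lambda$ on $[0,T]$ or reaches a receding state before its first entry. In the second case, continue from that state with a control that avoids $\mathcal T_\lambda$ for a further time $T$. In both cases $z\notin\bar{\mathcal A}_\lambda$.

For statement 2, suppose that $z$ lies in every $\bar{\mathcal A}_\lambda$. If $\lambda\in\Lambda(z)$, then $z\in\mathcal B_\lambda$ by hypothesis. If not, then $z\in\mathcal T_\lambda\subseteq\mathcal B_\lambda$. By (3), $z\in\bar{\mathcal A}$. ∎

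**Remark 2.** Connectedness cannot be omitted. Take $\dot p=(1,-1)$, $T\ge2$, and the two targets $\{p_1\le0\}$ and $\{p_2\le0\}$. Neither has a forced return. The point $(-1,2)$ belongs to both tubes, but its trajectory never meets the intersection.

Any pair of targets $\{l_0\le0\}$, $\{l_1\le0\}$ extends to the connected family $l_\lambda=(1-\lambda)l_0+\lambda l_1$, $\lambda\in[0,1]$, with the same intersection. In the example, $\lambda=1/2$ certifies safety.

**Remark 3.** The outer bound in (3) holds for every subfamily, so using finitely many members never makes the result unsound. If $z\notin\bar{\mathcal A}_\lambda$, the avoidance control of that one subsystem is safe for the full system.

## VI. Arbitrary Obstacles

Let the free space $F\subset\mathbb R^m$ be any nonempty bounded open set, and let $\mathcal T=\{z:p(z)\notin F\}$. No convexity or boundary regularity is assumed.

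Write $r(c)=\operatorname{dist}(c,\mathbb R^m\setminus F)$. An open ball in $F$ is *maximal* if it lies in no larger open ball in $F$. Let $M$ be the set of centers of maximal balls, and consider the family

$$l_c(z)=r(c)^2-|p(z)-c|^2,\qquad c\in M. \tag{5}$$

The tubes of all its members are described by one value function,

$$W(z,c)=\inf_{u(\cdot)}\max_{0\le s\le T}|p(s)-c|.$$

Indeed, $z\notin\bar{\mathcal A}_c$ if and only if $W(z,c)<r(c)$. The function $W$ does not depend on $F$.

**Definition 4.** A vehicle *can coast* if from every state some control keeps $v$ constant. It *has turning radius $\rho$* if it can coast and, from every state with $v\ne0$, it can remain on any prescribed circle of radius $\rho$ tangent to $v$ at $p$.

Examples are the Dubins Car, its bounded-curvature analogue in $\mathbb R^m$, and a unicycle that controls its turn rate and can hold any speed in a bounded range.

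**Theorem 2.** For every nonempty bounded open $F$, the family (5) is connected and has intersection $\mathcal T$. Hence (3) holds for every vehicle.

Suppose in addition that the vehicle has turning radius $\rho$, and that every maximal ball containing $p(z)$ has radius greater than $2\rho$. Then

$$z\text{ is safe}\quad\Longleftrightarrow\quad \sup_{c\in F}\,[\,r(c)-W(z,c)\,]>0. \tag{6}$$

**Remark 4.** In (6), the map enters only through its distance transform, and the dynamics enter only through $W$. For a constant-speed, bounded-curvature vehicle in $\mathbb R^m$, the state has dimension $2m-1$. By Euclidean invariance, $W$ depends only on $|p-c|$ and $(p-c)\cdot v$. One table in two variables therefore serves every map.

We need a geometric lemma. It is a continuous counterpart of the connectedness of the conflict region in incremental Delaunay triangulation [15].

**Lemma 2.** For each $x\in F$, the set $M_x=\{c\in M:|x-c|<r(c)\}$ is nonempty and connected.

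*Proof of Lemma 2.* Put

$$q(c,y)=r(c)^2-|y-c|^2=\inf_{o\notin F}\big(|o|^2-|y|^2-2c\cdot(o-y)\big).$$

This function is continuous, concave in $c$, and nonpositive when $c\notin F$.

Let $S$ be a nonempty compact set contained in some open ball in $F$. Let $C(S)$ be the set of maximizers of $c\mapsto\min_{y\in S}q(c,y)$. The maximum is positive, and $C(S)$ is nonempty, compact and convex. For each $c\in C(S)$, the open ball $B(c,r(c))$ contains $S$.

We claim that $C(S)\subseteq M$. Otherwise, for some $c\in C(S)$, there is a $c'$ with $r(c')>r(c)$ and $|c'-c|\le r(c')-r(c)$. For $y\in S$, the triangle inequality gives

$$r(c')-|y-c'|\ \ge\ r(c)-|y-c|\ >\ 0,$$

$$r(c')+|y-c'|\ \ge\ r(c)+|y-c|\ >\ 0.$$

Adding them shows that the two weak inequalities cannot both be equalities. Multiplying them gives $q(c',y)>q(c,y)$ on the compact set $S$. This contradicts $c\in C(S)$ and proves the claim. In particular, $\emptyset\ne C(\{x\})\subseteq M_x$.

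Fix $c_0\in M_x$, and let $\bar B_0$ be the closure of its maximal ball. For $0\le\mu<1$, put

$$S_\mu=x+\mu(\bar B_0-x).$$

This compact set contains $x$ and lies in the interior of $\bar B_0$. Hence $C(S_\mu)\subseteq M_x$.

The function $\min_{y\in S_\mu}q(c,y)$ is continuous in $(c,\mu)$, and its maximizers lie in the compact set $\bar F$. The map $\mu\mapsto C(S_\mu)$ is therefore upper semicontinuous. Its values are connected, so

$$\Gamma=\bigcup_{0\le\mu<1}C(S_\mu)$$

is connected: a separation of $\Gamma$ would split $[0,1)$ into two disjoint nonempty open sets.

Choose $c_\mu\in C(S_\mu)$. If $c$ is a limit point as $\mu\to1$, then the closure of $B(c,r(c))$ contains $\bar B_0$. Maximality gives $c=c_0$. Thus $c_0\in\bar\Gamma$, and $\Gamma\cup\{c_0\}$ is a connected subset of $M_x$. It contains $C(\{x\})$, which does not depend on $c_0$. Hence $M_x$ is connected. ∎

### A. Proof of Theorem 2

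The first assertion follows from Lemma 2. In (6), the implication from right to left is immediate, since the vehicle can stay inside a free ball. For the converse, by Theorem 1 it suffices to show that a member with $r(c)>2\rho$ has no forced return.

At a receding state, $|p-c|<r(c)$ and $(p-c)\cdot v<0$. Coast until $(p-c)\cdot v=0$. During this time the distance to $c$ decreases to some $\eta<r(c)$.

Then follow the tangent circle of radius $\rho$ whose center lies on the ray from $p$ through $c$. If $\eta=0$, use any tangent circle of radius $\rho$. The center of this circle is at distance $|\eta-\rho|$ from $c$. The distance from the vehicle to $c$ thus never exceeds

$$|\eta-\rho|+\rho=\max\{\eta,\,2\rho-\eta\}<r(c).$$

So the vehicle remains in the ball. ∎

**Remark 5.** The threshold $2\rho$ is sharp up to a factor of two. Place a unit-speed Dubins Car on the axis of a long corridor of half-width $\rho$, heading along the axis, and let $T\ge\pi\rho$. This state is safe, and the maximal balls containing its position have radius $\rho$. On any trajectory, projecting onto the heading at time $\pi\rho/2$ gives

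$$|p(\pi\rho)-p(0)|\ge\int_{-\pi\rho/2}^{\pi\rho/2}\cos(s/\rho)\,ds=2\rho.$$

Hence $W(z,c)\ge\rho\ge r(c)$ for all $c$, and (6) fails.

## VII. Convex Obstacles

For a convex obstacle no width condition is needed. Let $K\subset\mathbb R^m$ be nonempty, compact and convex, with support function $h_K(e)=\max_{k\in K}e\cdot k$. Write $\bar{\mathcal A}(K)$ for the BRT of $\{z:p(z)\in K\}$. We use the family

$$l_e(z)=e\cdot p(z)-h_K(e),\qquad |e|=1. \tag{7}$$

Its intersection is the obstacle. It is connected, because $\Lambda(z)$ is the radial projection of the convex cone $\{e:e\cdot p(z)>h_K(e)\}$, which does not contain $0$.

Define the distance needed to avoid a wall with outward normal $e$ by

$$\psi(z,e)=\inf_{u(\cdot)}\max_{0\le s\le T}\ e\cdot\big(p(0)-p(s)\big)\ \ge\ 0.$$

This function does not depend on $K$. It is Lipschitz in $e$, since the trajectories from $z$ are bounded. We have $z\in\bar{\mathcal A}_e$ if and only if $l_e(z)\le\psi(z,e)$. The outer bound in (3) is therefore

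$$\mathcal O(K)=\{z:\ e\cdot p(z)\le h_K(e)+\psi(z,e)\ \text{ for all }|e|=1\}. \tag{8}$$

**Theorem 3.** For a vehicle, let

$$\delta=\sup\{\psi(z,e):|e|=1,\ e\cdot v(z)>0\},$$

with $\sup\emptyset=0$. Let $\mathbb B$ be the closed unit ball.

1. If $\delta<\infty$, then for every nonempty compact convex $K$,
$$\bar{\mathcal A}(K)\subseteq\mathcal O(K)\subseteq\bar{\mathcal A}(K+\delta\mathbb B).$$
In particular, $\delta=0$ implies $\bar{\mathcal A}(K)=\mathcal O(K)$. Every vehicle that can coast has $\delta=0$.
2. Suppose that from every state with $v\ne0$, some trajectory satisfies $p(s)\neq p(0)$ on $(0,T]$. If $\bar{\mathcal A}(K)=\mathcal O(K)$ for all closed balls $K$, then $\delta=0$.

### A. Proof of Theorem 3

For statement 1, only the second inclusion needs proof. Let $z\notin\bar{\mathcal A}(K+\delta\mathbb B)$. The family (7) for this enlarged obstacle is $l_e-\delta$.

By Theorem 1, there are a direction $e$ and a trajectory on which $l_e>\delta$ either until time $T$, or up to a state $z'$ with $e\cdot v(z')>0$. In the latter case $\psi(z',e)\le\delta<l_e(z')$, so the trajectory can be continued with $l_e>0$. In both cases $z\notin\mathcal O(K)$. Finally, if $e\cdot v(z)>0$, coasting gives $\psi(z,e)=0$.

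For statement 2, fix $z$ and a unit vector $e$ with $e\cdot v(z)>0$. Choose a trajectory that does not revisit $p(0)$. There is an $s_0\in(0,T)$ with $e\cdot v(s)>0$ on $[0,s_0]$. Put

$$\varepsilon=\tfrac12\min_{s_0\le s\le T}|p(s)-p(0)|>0,\qquad x=p(0)-\varepsilon e.$$

Then $|p(s)-x|\ge\varepsilon$ on $[0,T]$. On $[0,s_0]$ this follows by projecting onto $e$, and on $[s_0,T]$ from the triangle inequality.

Let $0<\varepsilon_j<\varepsilon$ with $\varepsilon_j\to\varepsilon$. The state $z$ is safe for the ball $x+\varepsilon_j\mathbb B$. By hypothesis and (8), there are unit vectors $e_j$ with

$$\varepsilon\,e_j\cdot e-\varepsilon_j>\psi(z,e_j)\ge0.$$

Hence $e_j\to e$ and $\psi(z,e_j)\to0$. By continuity, $\psi(z,e)=0$. ∎

**Remark 6.** Suppose $\delta=0$. Applying Theorem 3 to $K+\varepsilon\mathbb B$ for all $\varepsilon\ge0$ gives the HJ value function itself:

$$\sup_{u(\cdot)}\min_{0\le s\le T}\operatorname{dist}(p(s),K)=\max\Big\{0,\ \max_{|e|=1}\big[e\cdot p-h_K(e)-\psi(z,e)\big]\Big\}.$$

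If $z=(p,y)$ and the dynamics do not depend on $p$, then neither does $\psi$. The value function is then convex in $p$, and every slice of the BRT at fixed $y$ is convex, however nonlinear the dynamics of $y$ may be.

### B. Example: The Dubins Car

Let the car have speed $v_0$ and $|\dot\theta|\le\bar\omega$. For each $e$, the pair $(e\cdot p,\theta)$ is a self-contained subsystem. Let $\alpha\in[0,\pi]$ be the angle between $e$ and the initial heading. Turning toward $e$ at the maximal rate and then going straight maximizes $e\cdot v(s)$ for all $s$. Thus

$$\psi(z,e)=v_0\int_0^T\max\big\{0,\,-\cos\big(\max\{\alpha-\bar\omega s,0\}\big)\big\}\,ds.$$

The car can coast. For every speed, turn rate and horizon, the BRT of the square in [1] is therefore exactly

$$\{z:\ e\cdot p\le\tfrac12(|e_x|+|e_y|)+\psi(z,e)\ \text{ for all }|e|=1\}.$$

## VIII. High-Dimensional Results

A vehicle that cannot change its acceleration instantly may recede from a wall and still be carried back into it, so that $\delta>0$. Statement 2 of Theorem 1 can still give exactness at particular states.

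We say that $(p,v)$ is on a *collision course* if the ray $\{p+sv:s\ge0\}$ meets $K$. This is membership in the velocity obstacle of [16].

**Theorem 4.** For a vehicle and a nonempty compact convex $K$, the decomposition (7) is exact at $z$ in each of the following cases.

1. The acceleration $\dot v=a(z)$ is a continuous function of the state, from every state some control keeps it constant, and $(p(z),v(z))$ is on a collision course.
2. For each $e\in\Lambda(z)$, one control $u_e$ maximizes $e\cdot v(s)$ for all $s\in[0,T]$ simultaneously, and the maximum $m_e(s)$ is never negative after having been positive.

Case 1 includes triple integrators in any dimension, with any compact jerk set containing $0$. The jerk set may couple all the axes.

### A. Proof of Theorem 4

Let $e\in\Lambda(z)$ and $z\notin\mathcal B_e$. By Theorem 1 it suffices to show that $z\notin\bar{\mathcal A}_e$. We may assume that some trajectory has $l_e>0$ on $[0,s_1]$ and $e\cdot v(s_1)>0$, where $s_1\le T$.

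In case 1, $p+sv\in K$ for some $s\ge0$, while $e\cdot p>h_K(e)$. Hence $e\cdot v(0)<0$. At the first zero of $e\cdot v(s)$, which precedes $s_1$, we have $e\cdot a\ge0$. Holding the acceleration constant from that time keeps $l_e$ nondecreasing, and therefore positive.

In case 2, use $u_e$ instead. The new trajectory has $l_e$ at least as large at every time, so $l_e>0$ on $[0,s_1]$. Also $m_e(s_1)>0$, so $m_e\ge0$ on $[s_1,T]$ and $l_e$ stays positive. ∎

### B. The 10D Near-Hover Quadrotor

With the parameters of [1] and no wind, this model can be written as

$$\ddot p_i=g\tan\theta_i,\qquad \ddot\theta_i+8\dot\theta_i+10\theta_i=10S_i,\qquad |S_i|\le10^\circ\quad(i=x,y),$$

$$\ddot p_z=0.91\,T_z-g,\qquad 0\le T_z\le2g.$$

We consider initial attitudes from which both angles stay in a compact subset of $(-90^\circ,90^\circ)$ under all controls. A *corner input* is one of the eight constant controls with all three components saturated.

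**Corollary 1.** There is a finite $\Delta\ge0$, depending only on the initial angles and angular rates, with the following property. For every nonempty compact convex $K\subset\mathbb R^3$ and every horizon, the decomposition (7) is exact at $z$ if either

- the attitude is level, $\theta_i=\dot\theta_i=0$ for $i=x,y$, with arbitrary position and velocity; or
- $(p,v')$ is on a collision course for every $v'$ with $|v'-v|\le\Delta$.

At such a state, a collision is avoidable if and only if one of the eight corner inputs avoids it.

*Proof.* The attitude loop has the real negative poles $-4\pm\sqrt6$, so its impulse response is nonnegative. Given $e$, let $u_e$ be a corner input whose components are maximal or minimal according to the signs of the components of $e$. Since $\tan$ is increasing, $u_e$ maximizes $e\cdot\dot v(s)$, and hence $e\cdot v(s)$, at all times.

Under a corner input, each angle converges to its commanded value. There is thus a time $\tau_0$, common to all eight inputs, after which each angle has its commanded sign or is zero. The vertical contribution to $e\cdot\dot v$ is always nonnegative under $u_e$. Hence $m_e$ is nondecreasing after $\tau_0$.

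At level attitude we can take $\tau_0=0$, and case 2 of Theorem 4 applies.

In general, let $\Delta$ bound $|v(s)-v(0)|$ on $[0,\tau_0]$ under the corner inputs. Under the second hypothesis, each $e\in\Lambda(z)$ satisfies $e\cdot(v+\Delta e)<0$. So $m_e<0$ on $[0,\tau_0]$, and case 2 applies again.

Finally, if $z$ is safe, exactness gives a half-space containing $K$ that can be avoided. The corresponding $u_e$ avoids it, and therefore avoids $K$. The converse is trivial. ∎

### C. The 6D Acrobatic Quadrotor

In this model of [1], both axes have the same drag coefficient. For every unit $e\in\mathbb R^2$, the variables $(e\cdot p,\ e\cdot v,\ \phi,\ \omega)$ therefore form a self-contained 4D subsystem. Theorem 1 gives inner and outer bounds on the 6D BRT of any compact convex obstacle from this one-parameter family of subsystems. Membership in the BRT is decided wherever the bounds agree. We do not claim that they agree everywhere.

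## IX. Handling Disturbances

Now let $\dot z=f(z,u,d)$, with $d$ in a compact set $\mathcal D$. As in [1], [2], a state belongs to the minimal BRT if some non-anticipative disturbance strategy drives it into the target against every control.

Let $\mathcal B^d_\lambda$ denote the first-approach tube when the disturbance is fixed at the constant $d$. Constants are admissible strategies, and $\mathcal T\subseteq\mathcal T_\lambda$. So for every connected family, Theorem 1 gives

$$\bigcup_{d\in\mathcal D}\ \bigcap_{\lambda}\mathcal B^d_\lambda\ \subseteq\ \bar{\mathcal A}\ \subseteq\ \bigcap_\lambda\bar{\mathcal A}_\lambda. \tag{9}$$

### A. Matched Disturbances

The exact results carry over when the control can cancel the disturbance. The reduction is classical and goes back to Pontryagin [17].

**Proposition 2.** Let $\dot z=f_0(z)+G(z)(u+d)$, with $f_0$ and $G$ locally Lipschitz. Suppose that $\mathcal U=\{u_0-d:u_0\in\mathcal U_0,\ d\in\mathcal D\}$ for a compact set $\mathcal U_0$. Then the minimal BRT of every closed target equals that of the undisturbed system with control set $\mathcal U_0$.

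*Proof.* Choose a Borel map $\kappa:\mathcal U\to\mathcal D$ with $u+\kappa(u)\in\mathcal U_0$. The strategy $d=\kappa(u)$ produces only trajectories of the undisturbed system. So the undisturbed BRT is contained in the disturbed one.

Conversely, suppose that $u_0(\cdot)$ avoids the target, necessarily with positive clearance on $[0,T]$. Against a given strategy, define $u(s)=u_0(s)-d(s-h)$ on successive intervals of length $h$, using a fixed element of $\mathcal D$ at negative times. The integrals of $u+d-u_0$ over $[0,s]$ are uniformly $O(h)$. Integration by parts and Gronwall's inequality show that the trajectory stays within $O(h)$ of the undisturbed one. For small $h$ it avoids the target. ∎

Theorems 2 and 3 therefore apply to a Dubins Car whose only disturbance is in the turn rate and is weaker than the control.

### B. General Disturbances

**Proposition 3.** With disturbances, (2) can fail for a connected family that has no receding states.

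*Proof.* Let $\chi\ge0$ be Lipschitz, supported in $[0,1]$, with integral $1$. Consider

$$\dot\sigma=1,\qquad \dot p=-\chi(\sigma)\,d-\chi(\sigma-1)\,u,$$

where $u$ and $d$ lie in the segment joining $(1,0)$ and $(0,1)$. Take $l_\lambda=\lambda p_1+(1-\lambda)p_2$ for $\lambda\in[0,1]$. The family is connected, and no $l_\lambda$ can increase along a trajectory. Start at $p=(3/4,3/4)$ and $\sigma=0$, with $T=2$.

For a given $\lambda$, a constant disturbance lowers $l_\lambda$ by $\max\{\lambda,1-\lambda\}$. Every control lowers it by at least a further $\min\{\lambda,1-\lambda\}$. The total is at least $1$, so the initial state belongs to every $\bar{\mathcal A}_\lambda$.

However, $p_1+p_2=1/2$ at time $1$, so some coordinate $p_i$ has remained at least $1/4$. The control can then choose $u_i=0$ on $(1,2]$. By non-anticipativity, this choice does not affect the earlier disturbance. Hence the state avoids $\mathcal T=\{p_1\le0,\ p_2\le0\}$. ∎

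## X. Conclusions and Future Work

For disturbance-free nonlinear systems, minimal BRTs commute with the intersection of a connected family of targets without forced return. When forced returns are present, the same family still gives two-sided bounds. Maximal free balls provide a connected family in every bounded workspace, and supporting half-spaces provide one for every compact convex obstacle. In both cases, the value function used in the reconstruction does not depend on the obstacle.

Three questions remain open. The first is how to treat narrow passages, where Remark 5 shows that balls are insufficient. The second is how to obtain exact tubes for higher-order vehicles at states not covered by Theorem 4, including those of the 6D quadrotor. The third is to characterize the unmatched disturbances for which the outer bound in (9) is exact.
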